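# One First-Order PDE Can Remove Every Dimension: Minimax Regret of Black-box Optimization under Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a noisy, expensive function becomes rapidly harder as the dimension grows. Phan-Trong et al. (2024) proposed to supplement the $T$ evaluations with $N$ cheap, noisy observations of a partial differential equation (PDE) whose boundary conditions are unknown. We determine how much such data can help for the operators $Ax\cdot\nabla f-\kappa f$, where $A$ is expanding and diagonalizable and $\kappa>0$. This family contains the operator of their Rastrigin experiment. For Matérn objectives we find the minimax regret for all $T$ and $N$, up to logarithmic factors. Above a smoothness threshold, this single scalar equation gives regret $\widetilde O(\sqrt T)$ in every dimension, and we identify the exact power of $T$ that $N$ must reach. At lower smoothness the effective dimension is a staircase, and every value from $0$ to $d-1$ occurs. The results extend to nonlinear vector fields that flow out of a nonresonant source.

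## 1 Introduction

Black-box optimization seeks the minimum of a function that is available only through costly, noisy evaluations. Suppose the function lies in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel in dimension $d$, and put $s=\nu+d/2$. The best possible cumulative regret after $T$ evaluations is then $T^{1/2+d/(4s)}$ up to logarithms [2, 3, 4]. This is nearly linear when $d$ is large.

Physical objectives often obey a known equation. Phan-Trong, Tran, Shilton and Gupta [1] therefore study

$$\min_{x\in\mathcal D}f(x),\qquad\text{where }\ \mathcal N[f]=g .$$

Here $\mathcal N$ is a known differential operator, $g$ can be sampled cheaply with noise, and no boundary conditions are given. For their algorithm PINN-BO they state a regret bound of order $\sqrt{T\gamma_T}\sqrt{\gamma_T-I}$, where $\gamma_T$ is the maximum information gain and $I$ is an interaction information. The first factor is already the optimal rate without a PDE. Their bound thus leaves open how much can be gained.

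Results for regression with constant coefficients suggest that one equation without boundary values is worth one dimension [7]. One benchmark of [1] behaves differently. The Rastrigin function is paired there with the operator $x\cdot\nabla f-f$. Two $C^1$ solutions with the same $g$ differ by a function that is homogeneous of degree one and differentiable at the origin, hence linear. Exact knowledge of $g$ would leave only $d$ unknown numbers.

This elementary argument is unstable. It replaces the missing boundary data by the behaviour of $f$ near one point, and noise is amplified without bound on the way out from that point. We determine how much of the argument survives with finitely many noisy observations, for

$$\mathcal N[f](x)=Ax\cdot\nabla f(x)-\kappa f(x).\tag{1}$$

The equation $\mathcal N[f]=0$ is the scaling law $f(e^{-uA}x)=e^{-\kappa u}f(x)$. Our contributions are the following.

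- We prove a regret lower bound for all $T$ and $N$, valid even for adaptive PDE queries. An algorithm that draws its PDE points in advance matches it up to logarithms (Theorem 4.7).
- For the Rastrigin operator and any $\nu>1$, $d\ge2$, we show that $N=T^a$ PDE observations give regret $\widetilde O(\sqrt T)$ if and only if
$$a\ \ge\ \max\Big\{\frac{\nu}{\nu-1},\ \frac{2\nu+d}{2\nu+1},\ \frac{2\nu+d-2}{2\nu}\Big\}.$$
Uniformly drawn PDE points need a strictly larger exponent. For general $A$ and smooth enough objectives, the threshold depends on $A$ only through its second slowest rate (Corollary 5.1).
- With unlimited PDE data the regret exponent is $\frac12+\frac{(d_*-1)_+}{4s}$, for an explicit integer $d_*$ that can be anywhere between $0$ and $d$ (Corollary 5.3).
- The same results hold for nonlinear vector fields with a nonresonant source (Corollary 5.4).

## 2 Related Works

Scarlett et al. [2] proved the Matérn lower bound without side information. Elimination with optimal experimental designs attains $\widetilde O(\sqrt{T\gamma_T})$ [3], and $\gamma_T\asymp T^{d/(2s)}$ [4]. Ma and Scarlett [5] showed that $\sqrt{T\gamma_T}$ is optimal up to logarithms for general kernels. Our algorithm is that of Camilleri et al. [3] with a second source of data. Our testing argument, which compares a random alternative with the zero function, follows [2, 5].

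A second line of work concerns estimation. Doumèche et al. [6] cast physics-informed regression as a kernel method. Doumèche [7] found minimax rates for elliptic and hyperbolic equations with constant coefficients, where exact physics gives dimension $d-1$. Variable coefficients are covered there only by a general lower bound. Brogat-Motte et al. [8] give upper bounds with finitely many noisy differential observations. They obtain a parametric rate on bounded domains when the whole gradient is observed, and they leave optimality open. An active version appears in [9]. Matching bounds are known when the kernel and the operator share an eigenbasis [10]. Invariance under a compact group lowers the dimension to that of the quotient [11]. The group $e^{uA}$ is one-dimensional but not compact, and it can remove far more than one dimension.

The rigidity of smooth homogeneous functions is classical. Regularity thresholds at a source of a flow are familiar from radial point estimates [12]. Our proof uses a tensor-product decomposition of the hyperbolic wavelet type [13]. The new ingredients are the sharp inequality of Lemma 4.4 and its extremal functions in Lemma 4.6. We know of no earlier minimax regret rates for the operators (1).

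## 3 Proposed Method

Let $A$ be a real matrix, diagonalizable over $\mathbb C$. Its eigenvalues have distinct real parts $0<\lambda_1<\dots<\lambda_m$, with multiplicities $d_1,\dots,d_m$. After a linear change of coordinates, $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{d_i}$, and $e^{uA}$ acts on block $i$ as $e^{\lambda_iu}$ times a rotation. The origin is an interior point of $\mathcal D$. After rescaling, $\mathcal D\supset\{x:|x_i|\le2\ \text{for all }i\}$. Let $\mathcal H=H^s(\mathcal D)$, which is the Matérn RKHS up to equivalence of norms.

The method has two steps. First, it draws all PDE points independently from the probability measure on $\mathcal D$ given by

$$\pi(dx)\ \propto\ \prod_{i=1}^m(|x_i|+\delta)^{-d_i}\,dx,\qquad \delta=T^{-1}e^{-\lambda_mJ},\qquad J=\Big\lceil\frac{\log(1+N)}{2\kappa}\Big\rceil .$$

This measure gives comparable weight to all scales between $\delta$ and $1$ in each block.

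Second, it eliminates points from a $1/T$-net $\mathcal X\subset\mathcal D$ with $|\mathcal X|=O(T^d)$. Let $G$ be the least odd integer above $8\log(T^2|\mathcal X|)$. Put $q_0=1+\lfloor\log_2T\rfloor$ and $N'=\lfloor N/(Gq_0)\rfloor$. For a phase $q$ and a probability measure $\mu$, let $v_x\in\mathcal H$ be the unique function such that

$$f(x)=\langle v_x,f\rangle_{\mathcal H}+2^q\!\int v_xf\,d\mu+N'\!\int\mathcal N[v_x]\,\mathcal N[f]\,d\pi\qquad\text{for all }f\in\mathcal H.\tag{2}$$

Let the constant $C_0^2$ bound both $\|f\|_{\mathcal H}^2$ and the second moment of an observation at any point.

> **Algorithm 1.** Collect $Gq_0$ groups of $N'$ PDE observations $(Z_j,U_j)$ with $Z_j\sim\pi$. Set $\mathcal S_0=\mathcal X$. For $q=0,1,\dots$, until $T$ evaluations are spent:
>
> 1. Choose $\mu$ on $\mathcal S_q$ to minimize $\Delta_q^2=\max_{x\in\mathcal S_q}v_x(x)$.
> 2. Repeat $G$ times: observe $Y_t$ at $2^q$ independent points $X_t\sim\mu$, take an unused PDE group, and compute $\sum_tv_x(X_t)Y_t+\sum_j\mathcal N[v_x](Z_j)U_j$ for each $x\in\mathcal S_q$.
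> 3. Let $\hat f(x)$ be the median of the $G$ values. Set $\mathcal S_{q+1}=\{x\in\mathcal S_q:\hat f(x)\le\min\hat f+4C_0\Delta_q\}$.

## 4 Theoretical Analysis

A learner makes $T$ evaluations $Y_t=f(X_t)+\epsilon_t$ and at most $N$ PDE queries $U_j=\mathcal N[f](Z_j)+\epsilon'_j$. It may choose all points adaptively and in any order. Only the evaluations incur regret. For $T\ge2$ and $N\ge1$, the minimax regret is

$$R^*(T,N)=\inf_{\text{learners}}\ \sup_{\|f\|_{\mathcal H}\le B}\ \mathbb E\sum_{t=1}^T\Big(f(X_t)-\min_{\mathcal D}f\Big).$$

We list the assumptions, then three lemmas, then the theorem. **All proofs are in the Appendix.**

**Assumption 4.1.** The noises are independent centred Gaussians of variance $\sigma^2>0$. The smoothness $\nu$ is a real number greater than $1$, so that $\mathcal H\subset C^1(\mathcal D)$.

**Assumption 4.2.** The operator is (1), with $A$ as in Section 3 and $\kappa>0$. The set $\mathcal D$ is the closure of a bounded Lipschitz domain containing $0$, and $e^{-uA}\mathcal D\subset\mathcal D$ for $u\ge0$.

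A centred cube with a positive diagonal $A$ is an example. Constants $c,C>0$, and those implied by $\asymp$, depend only on $A,\kappa,\mathcal D,\nu,B,\sigma$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(T+N)$.

**Definition 4.3.** A *tube* consists of numbers $n_i\in[1,\infty)$ and $r_i\in(0,\infty]$ for $i\le m$, and a duration $\tau\in(0,\infty)$. We require $n_i=1$ whenever $r_i>1$. Put

$$\ell=\min(\tau,1),\qquad \bar n=\max_in_i,\qquad P=\prod_in_i^{d_i},\qquad M_\ell=\frac{P}{\max(1,\ell\bar n)},$$

$$\rho_i(u)=\min(1,r_ie^{-\lambda_iu}),\qquad h(u)=\min_i\frac{\rho_i(u)}{n_i},\qquad w(u)=e^{-\kappa u}h(u)^{-s}\prod_i\rho_i(u)^{d_i/2}.$$

The *height* of the tube is

$$\frac{\sqrt{M_\ell}}{\sqrt T+\sqrt N\,e^{-\kappa\tau}/\ell+\sum_{j\in\mathbb Z,\ 0\le j<\tau}w(j)}.\tag{3}$$

Let $\varepsilon=\varepsilon(T,N)$ be the supremum of the heights of all tubes.

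A tube describes a box of sides $r_i/n_i$ that flows towards the origin for time $\tau$. There are about $M_\ell$ places to hide it. The three terms of the denominator measure its visibility to the evaluations, to the PDE data and to the RKHS norm.

Since $\rho_i(u)\ge n_ih(u)$, every tube satisfies

$$w(u)\ge e^{-\kappa u}\sqrt P\,h(u)^{-\nu}.\tag{4}$$

Hence $\varepsilon\le1$. Taking all $r_i=\infty$ and $\tau\to\infty$ shows that $\varepsilon\ge cT^{-1/2}$.

The first lemma says that no function hides better than a tube. Define

$$Q(f)=\|f\|_{\mathcal H}^2+T\|f\|_{L^2(\pi)}^2+N\|\mathcal N[f]\|_{L^2(\pi)}^2 .$$

**Lemma 4.4.** *Every $f\in\mathcal H$ satisfies $\max_{\mathcal D}|f|\lesssim\varepsilon\sqrt{Q(f)}$.*

**Proof sketch for Lemma 4.4.** We expand $f(x)$ in tensor-product wavelets and use the PDE to carry each coefficient towards the origin. The flow compresses the wavelet, which strengthens the smoothness bound, but it amplifies the PDE noise by $e^{\kappa u}$. It also makes room for coarser wavelets, so the expansion branches. We stop each branch once smoothness controls it. A branch that failed to stop in time would define a tube higher than $\varepsilon$.

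**Lemma 4.5.** *Let $\mathcal N:\mathcal H\to C(\mathcal D)$ be any bounded linear operator and $\pi$ any probability measure on $\mathcal D$. If $\max|f|\le\varepsilon_0\sqrt{Q(f)}$ for all $f\in\mathcal H$, then Algorithm 1 has expected regret $\lesssim1+T\varepsilon_0$.*

The next lemma realizes every tube by a random function.

**Lemma 4.6.** *For every tube with $\bar n>1$ there is a random $F\in\mathcal H$ such that, surely,*

$$\max_{\mathcal D}F\ge1,\qquad\|F\|_{\mathcal H}\le CM_\ell^{-1/2}\sum_{0\le j<\tau}w(j),$$

*and, for every $x\in\mathcal D$,*

$$\mathbb EF(x)^2\le \frac C{M_\ell},\qquad\mathbb E\,\mathcal N[F](x)^2\le \frac{Ce^{-2\kappa\tau}}{\ell^2M_\ell}.$$

**Theorem 4.7.** *Under Assumptions 4.1 and 4.2, for all $T\ge2$ and $N\ge1$,*

$$c\,T\varepsilon(T,N)\ \le\ R^*(T,N)+\sqrt T\ \lesssim\ T\varepsilon(T,N).$$

*Algorithm 1 attains the upper bound. If $\mathcal N[f]=0$ has a nonzero solution in $\mathcal H$, the term $\sqrt T$ can be deleted.*

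**Remark 4.8.** Let $N\le T^{1-1/s}$. The tube with $n_i=T^{1/(2s)}$, $r_i=1$ and $\tau=T^{-1/(2s)}$ has height at least $\frac13T^{d/(4s)-1/2}$. So few PDE points therefore leave the regret exponent unchanged. The number of PDE points prescribed in the regret theorem of [1] stays bounded as $T$ grows, because the least eigenvalue of a Gram matrix is at most a diagonal entry. In our model, no algorithm improves the exponent with that budget.

## 5 Explicit Results

We now evaluate $\varepsilon$ in the cases of most interest.

### 5.1 The PDE Budget for $\sqrt T$ Regret

For $d\ge2$, let $\lambda'$ be the second smallest real part of an eigenvalue of $A$, counted with multiplicity. Put

$$\kappa'=\frac\kappa{\lambda'},\qquad n_*=\Big(\frac{T^\nu}{N^{\nu-\kappa'}}\Big)^{1/(2s\kappa')},\qquad\beta=\min\Big\{\frac{2\nu+1}{4s},\ \frac{\nu}{2s-2}\Big\}.$$

**Corollary 5.1.** *Let $d\ge2$ and $s\lambda_1>\kappa+\frac12\operatorname{tr}A$. For $N\ge T$,*

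$$R^*(T,N)+\sqrt T\ \lesssim\ \sqrt T+\sqrt T\,n_*^{(d-1)/2}+TN^{-\beta},\tag{5}$$

*and the reverse inequality holds when $m=1$. For every $m$, we have $R^*(T,\lceil T^a\rceil)=\widetilde O(\sqrt T)$ if and only if*

$$a\ \ge\ a_*:=\max\Big\{\frac\nu{\nu-\kappa'},\ \frac{2\nu+d}{2\nu+1},\ \frac{2\nu+d-2}{2\nu}\Big\}.$$

When $A$ is the identity, the hypothesis reads $\nu>\kappa$. For the Rastrigin operator $\kappa=1$, and linear functions solve $\mathcal N[f]=0$. The right side of (5) is then the minimax regret itself, up to logarithms.

**Remark 5.2.** The placement of the PDE points matters. Let $A$ be the identity, $d\ge2$ and $\nu>\kappa$. If the $Z_j$ are drawn independently from a fixed bounded density, regret $\widetilde O(\sqrt T)$ requires $a\ge s/(\nu-\kappa)$. This is strictly larger than $a_*$.

For the Rastrigin operator with $\nu=5/2$ this gives the following rates. The second row has the dimension used in [1].

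| $d$ | Regret without the PDE | $N$ for regret $\widetilde O(\sqrt T)$ | $N$ if drawn uniformly |
|---|---|---|---|
| 2 | $T^{9/14}$ | $T^{5/3}$ | at least $T^{7/3}$ |
| 20 | $T^{9/10}$ | $T^{23/5}$ | at least $T^{25/3}$ |

### 5.2 Unlimited PDE Data

For $1\le k\le m$ put

$$\theta_k=\kappa+\tfrac12\sum_{i\le k}d_i\lambda_i-s\lambda_k .$$

Let $k_*$ be the largest $k$ with $\theta_k>0$, or $0$ if there is none. Let $d_*=d_1+\dots+d_{k_*}$.

**Corollary 5.3.** *Suppose that no $\theta_k$ vanishes. There is a constant $a$ such that, for all $N\ge T^a$,*

$$R^*(T,N)+\sqrt T=\widetilde\Theta\big(T^{\frac12+\frac{(d_*-1)_+}{4s}}\big),$$

*where the hidden logarithms involve only $T$.*

For example, take $A=\operatorname{diag}(1,2,\dots,d)$. Then $d_*$ increases by one each time $\kappa$ crosses a value $sk-k(k+1)/4$ with $1\le k\le d$. One vector field can therefore be worth any number of dimensions from $1$ to $d$, depending only on the zeroth-order coefficient.

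### 5.3 Nonlinear Vector Fields

Eigenvalues $\mu_1,\dots,\mu_d$ are *nonresonant* if no $\mu_k$ equals $\sum_l\alpha_l\mu_l$ with integers $\alpha_l\ge0$ and $\sum_l\alpha_l\ge2$.

**Corollary 5.4.** *Let $\mathcal D$ be the closure of a bounded Lipschitz domain, and let $\mathcal N[f]=V\cdot\nabla f-bf$ with $V$ and $b$ smooth near $\mathcal D$. Suppose that every orbit of $-V$ starting in $\mathcal D$ stays in $\mathcal D$ and converges to one interior point $x_0$. Suppose that $A=DV(x_0)$ is diagonalizable over $\mathbb C$, with nonresonant eigenvalues of positive real part, and that $\kappa=b(x_0)>0$. Then the bounds of Theorem 4.7 and Corollaries 5.1 and 5.3 hold with this $A$ and $\kappa$.*

## 6 Conclusion

We determined the minimax regret, up to logarithms, for black-box optimization with noisy data from a first-order PDE with a source. Smoothness at the source can replace the unknown boundary conditions, partly or completely, at an exactly known cost in PDE observations. The dimension can leave the exponent of the regret, although it remains in the constants and in the PDE budget. The results concern Sobolev-type kernels and sample complexity. They do not address network training or computational cost, and they leave Jordan blocks and the exact logarithmic factors open.

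## A Proofs of Theoretical Results

Throughout, $p=\lceil s\rceil$.

### A.1 Proof of Lemma 4.4

We need a bound on the time that an orbit spends in a box.

**Lemma A.1.** *Let $I$ be an interval of length $\ell\le1$, let $\xi\in\mathbb R^{d_i}$ and $a>0$, and put $n=\max(1,|\xi|/a)$. For every $z\in\mathbb R^d$, the set $\{u\in I:|(e^{uA}z)_i-\xi|\le a\}$ has measure at most $C\min(\ell,1/n)$.*

*Proof.* This is trivial for $n\le2$. Otherwise $e^{\lambda_iu}|z_i|$ lies between $(n-1)a$ and $(n+1)a$. This confines $u$ to an interval of length $\lambda_i^{-1}\log\frac{n+1}{n-1}\le C/n$. ∎

We will use the identity $\min(\ell,1/\bar n)=\ell M_\ell/P$.

*Proof of Lemma 4.4.* Assume $Q(f)\le1$ and write $g=\mathcal N[f]$. Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\le C$. Let $K=\{x:|x_i|\le1\ \text{for all }i\}$. In Steps 1–4 we fix $x\in K$.

**Step 1: atoms.** On each block choose a smooth $\varphi_i$ supported in the unit ball, with integral $1$ and with vanishing moments of orders $1,\dots,p-1$. For $k\in\mathbb Z$ put

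$$S_{i,k}(y_i)=e^{-\lambda_ikd_i}\varphi_i\big(e^{-\lambda_ik}(y_i-x_i)\big),\qquad D_{i,k}=S_{i,k-1}-S_{i,k}.$$

Each $D_{i,k}$ annihilates polynomials of degree less than $p$.

An *atom of generation* $j\ge0$ is a product $\psi(y)=\prod_i\psi_i(y_i)$. Each factor is either $D_{i,k_i}$ with $k_i\le j$, or $S_{i,j}$, in which case we set $k_i=\infty$. Substituting $S_{i,j}=D_{i,j+1}+S_{i,j+1}$ writes $\psi$ as a sum of atoms of generation $j+1$, its *children*. Atoms of generation $0$ are *roots*.

Give $\psi$ the tube parameters

$$r_i=\max(|x_i|,e^{\lambda_ik_i}),\qquad n_i=\max(1,|x_i|e^{-\lambda_ik_i}).$$

These are admissible, since $r_i>1$ forces $k_i>0$ and so $n_i=1$. A child has the same $n_i$ as its parent, and the same $\rho_i(u)$ for $u\le j$. It therefore has the same $w(0),\dots,w(j)$.

The atom is supported in $\Omega=\{y:|y_i-x_i|\le e^{\lambda_i\min(k_i,j)}\text{ for all }i\}$, and $|\psi|\le C/|\Omega|$. For $u\in[j,j+1]$, the set $e^{-uA}\Omega$ is a product of balls with radii $\asymp\rho_i(j)/n_i$. It lies in $\{y:|y_i|\le2\rho_i(j)\text{ for all }i\}\subset\mathcal D$. For these $u$ define

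$$c_\psi(u)=e^{\kappa u}\!\int\psi(y)f(e^{-uA}y)\,dy,\qquad\text{so that}\qquad c_\psi'(u)=-e^{\kappa u}\!\int\psi(y)g(e^{-uA}y)\,dy .$$

**Step 2: three estimates.** Let $I=[j,j+\ell]$ with $0<\ell\le1$, and let $\|\cdot\|_I$ denote the root mean square over $I$. For a function $v$ put $\mathcal Tv(u)=\int\psi(y)v(e^{-uA}y)\,dy$. By Cauchy–Schwarz,

$$|\mathcal Tv(u)|^2\le CP\prod_i\rho_i(j)^{-d_i}\int_{e^{-uA}\operatorname{supp}\psi}v^2 .$$

Average over $u\in I$ and apply Lemma A.1 to a block with $n_i=\bar n$. This gives

$$\|\mathcal Tv\|_I^2\le CM_\ell\prod_i\rho_i(j)^{-d_i}\int_Ev^2,\qquad E=\bigcup_{u\in I}e^{-uA}\operatorname{supp}\psi.\tag{6}$$

The normalizing constant of $\pi$ is at most $C\log^m(1/\delta)$. Suppose that all $\rho_i(j)\ge\delta$. Then the density of $\pi$ on $E$ is $\gtrsim\prod_i\rho_i(j)^{-d_i}$. Taking $v=f$ and $v=g$ in (6) gives

$$\|c_\psi\|_I\lesssim e^{\kappa j}\sqrt{M_\ell/T},\qquad\|c_\psi'\|_I\lesssim e^{\kappa j}\sqrt{M_\ell/N}.\tag{7}$$

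Next, (6) remains true with $\int_Ev^2$ replaced by $h(j)^{2p}\|v\|^2_{H^p(\mathbb R^d)}$. This is trivial if $h(j)=1$. Otherwise a block attaining $h(j)$ carries a factor $D_{i,k_i}$. We may then subtract from $v$ a polynomial of degree less than $p$ in that block. The Poincaré inequality on a ball of radius $\asymp h(j)$ replaces $v^2$ by $Ch(j)^{2p}|\nabla^pv|^2$, integrated over $e^{-uA}\Omega$, and Lemma A.1 applies as before.

Interpolating the linear map $\mathcal T$ between $L^2(\mathbb R^d)$ and $H^p(\mathbb R^d)$ now gives, for every atom,

$$\|c_\psi\|_I\le C\sqrt{M_\ell}\,/\,w(j).\tag{8}$$

We combine these estimates through the elementary bound

$$|c_\psi(j)|\le\|c_\psi\|_I+\ell\|c_\psi'\|_I.\tag{9}$$

**Step 3: every root with $h(0)\ge1/T$ has $|c_\psi(0)|\lesssim\varepsilon$.** Such a root and its descendants of generation $j\le J$ have $\rho_i(j)\ge\delta$, so (7) applies to them. Put $W=\sqrt T+w(0)$.

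*Case 1: $\sqrt N\le W$.* Take $\ell=\sqrt N/W$. By (7), (8) and (9), $|c_\psi(0)|\lesssim\sqrt{M_\ell}/W$. The tube with the parameters of $\psi$ and duration $\ell$ has denominator at most $2W$ in (3). Hence $\sqrt{M_\ell}/W\le2\varepsilon$.

*Case 2: $\sqrt N>W$.* Take $\ell=1$ and put $H=\sqrt{M_1}/\varepsilon$. For the root or any descendant, of generation $j$, the tube of duration $j+1$ has height at most $\varepsilon$. That is,

$$H\le\sqrt T+\sqrt Ne^{-\kappa(j+1)}+w(0)+\dots+w(j).\tag{10}$$

For $j=0$ this gives $H\le2\sqrt N$. If $H\le4\sqrt T$, then (7) and (9) give $|c_\psi(0)|\lesssim\sqrt{M_1}/H=\varepsilon$.

Suppose instead that $H>4\sqrt T$. Call an atom of generation $j$ *stopped* if $w(j)\ge H/(4J)$. Grow a tree from the root by adding the children of every atom that is not stopped. We claim that every atom in the tree, of generation $j$, satisfies

$$j<J\qquad\text{and}\qquad\sqrt Ne^{-\kappa j}\ge H/2.\tag{11}$$

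This holds for the root. Suppose it holds for an atom that is not stopped. Its ancestors are not stopped either, so $w(0)+\dots+w(j)\le H/4$. By (10), $\sqrt Ne^{-\kappa(j+1)}\ge H/2>1$. Since $\sqrt Ne^{-\kappa J}\le1$, we get $j+1<J$. This proves (11) for the children.

By (7) and (11), every atom $\psi'$ of generation $j$ in the tree has $\|c'_{\psi'}\|_{[j,j+1]}\lesssim\varepsilon$. There are two possibilities.

- If $\psi'$ is stopped, then (8) and (9) give $|c_{\psi'}(j)|\lesssim\varepsilon$.
- If it is not, then $|c_{\psi'}(j)-\sum_{\psi''}c_{\psi''}(j+1)|\lesssim\varepsilon$, where the sum runs over its children.

A root has at most $(j+1)^m$ descendants in generation $j$, so the tree has at most $J^{m+1}$ atoms. Summing over the tree gives $|c_\psi(0)|\lesssim\varepsilon$.

**Step 4: summing the roots.** Letting $\ell\to0$ in (8) and using (4) gives $|c_\psi(0)|\le Ch(0)^\nu$ for every root. At most $C(1+k)^m$ roots have $h(0)\ge e^{-k}$. So $\sum_\psi c_\psi(0)$ converges absolutely. Its partial sum over the roots with all $k_i>-k$ equals $\int f\prod_iS_{i,-k}$, which tends to $f(x)$.

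Since $\nu>1$, the roots with $h(0)<1/T$ contribute at most $C/T\le C\varepsilon$. There are $O(\log^mT)$ other roots, and Step 3 bounds each of them. Hence $\max_K|f|\lesssim\varepsilon$.

**Step 5: the rest of the domain.** Let $x\in\mathcal D\setminus K$. As $\mathcal D$ is Lipschitz, it contains a congruent copy, with vertex $x$, of a fixed open truncated cone of radius at most $1$. Fix a smooth function compactly supported in that cone whose integral against any polynomial of degree less than $p$ is the value at the vertex. Let $S_k$ be its $L^1$-normalized dilate by $2^{-k}$ about $x$. Then $f(x)$ is the sum of $\int\psi f$ over $\psi=S_0$, to which we assign $n=1$, and $\psi=S_{k+1}-S_k$ for $k\ge0$, to which we assign $n=2^k$.

Each $\psi$ is bounded by $Cn^d$ and supported in $\mathcal D\cap\{|y-x|\le1/n\}$. Fix an integer $j_0$ with $e^{-j_0A}\mathcal D\subset K$. For $j\le j_0$, Step 2 applies to $\psi$ with the parameters $n_i=n$ and $r_i=1$, for the following reasons.

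- The set $E$ lies in $\mathcal D$ by Assumption 4.2, and the density of $\pi$ is $\gtrsim1$ there.
- Some $|x_i|>1$, so Lemma A.1 gives the bound $C\min(\ell,1/n)$.
- For $n>1$, $\psi$ annihilates polynomials of degree less than $p$, and we use the Poincaré inequality on the ball $|y-x|\le1/n$.

The terms with $n>T$ contribute at most $C/T$, as in Step 4. For the others, Case 1 of Step 3 is unchanged. In Case 2 we still have $H\le2\sqrt N$, so

$$|c_\psi(0)|\le|c_\psi(j_0)|+\int_0^{j_0}|c_\psi'|\ \lesssim\ \max_K|f|+\sqrt{M_1/N}\ \lesssim\ \varepsilon .$$

There are $O(\log T)$ such terms. ∎

### A.2 Proof of Lemma 4.5

We have $N\le Gq_0(N'+1)$ and $\max|\mathcal N[f]|\le C\|f\|_{\mathcal H}$. So the hypothesis remains true, up to logarithms, with $N'$ in place of $N$.

Let $k_x,\omega_z\in\mathcal H$ represent $f\mapsto f(x)$ and $f\mapsto\mathcal N[f](z)$. Put

$$\Sigma=\mathrm{Id}+N'\!\int\omega_z\otimes\omega_z\,d\pi,\qquad \mathcal C_\mu=\int k_x\otimes k_x\,d\mu .$$

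The hypothesis then says that $\langle k_x,(\Sigma+T\mathcal C_\pi)^{-1}k_x\rangle\lesssim\varepsilon_0^2$ for all $x$. Also $v_x=(\Sigma+2^q\mathcal C_\mu)^{-1}k_x$.

Following Kiefer and Wolfowitz [14], let $\mu$ maximize $\log\det(\mathrm{Id}+2^q\Sigma^{-1/2}\mathcal C_\mu\Sigma^{-1/2})$ over probability measures on $\mathcal S_q$. The first-order condition gives

$$\max_{x\in\mathcal S_q}v_x(x)\le\int v_x(x)\,d\mu=2^{-q}\operatorname{tr}\big[\Gamma(\Sigma+\Gamma)^{-1}\big],\qquad\Gamma=2^q\mathcal C_\mu .$$

The trace is the sum of $\xi/(1+\xi)$ over the eigenvalues $\xi$ of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. It therefore increases when $\Gamma$ is replaced by $\Gamma+T\mathcal C_\pi$. Since $2^q\le T$,

$$2^q\Delta_q^2\le\operatorname{tr}\big[(2^q\mathcal C_\mu+T\mathcal C_\pi)(\Sigma+T\mathcal C_\pi)^{-1}\big]\lesssim T\varepsilon_0^2 .$$

Condition on the earlier phases. By (2), each estimate in line 2 of the algorithm has bias $-\langle v_x,f\rangle_{\mathcal H}$. Its mean squared error is at most

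$$C_0^2\Big(\|v_x\|_{\mathcal H}^2+2^q\|v_x\|^2_{L^2(\mu)}+N'\|\mathcal N[v_x]\|^2_{L^2(\pi)}\Big)=C_0^2\,v_x(x).$$

By the inequalities of Markov and Hoeffding, the median errs by more than $2C_0\Delta_q$ with probability at most $e^{-G/8}$. So with probability at least $1-1/T$ this never happens.

On that event the best point of $\mathcal X$ is never eliminated, and every point of $\mathcal S_{q+1}$ has value within $8C_0\Delta_q$ of it. As $f$ is bounded and Lipschitz, the net and the failure event each cost $O(1)$. The expected regret is at most $CG+C\sum_{q<q_0}G2^q\Delta_q\lesssim1+T\varepsilon_0$. ∎

### A.3 Proof of Lemma 4.6

**Normalization.** Since $\bar n>1$, some $r_i\le1$. Multiply all $r_i$ by the factor $\vartheta\ge1$ that brings the largest such $r_i$ to $1$. The tube remains admissible, $M_\ell$ is unchanged, and each $\rho_i(u)$ grows by a factor at most $\vartheta$.

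The new $h(u)$ is less than $1$. A block attaining it therefore has $n_i>1$ or new $\rho_i(u)<1$. In both cases its $\rho_i(u)$ grew by exactly $\vartheta$. So $h(u)$ grows by at least $\vartheta$, and $w(u)$ is multiplied by at most $\vartheta^{d/2-s}\le1$. We may thus assume $r_{i_0}=1$ for some $i_0$.

**Construction.** Choose independent centres $\xi_i$ and radii $a_i$ as follows.

- If $r_i\le1$, let $\xi_i$ be uniform on $\{r_i/2\le|\xi_i|\le r_i\}$ and $a_i=r_i/(4n_i)$.
- If $r_i>1$, let $\xi_i=0$ and $a_i=r_i$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\phi(y)=\prod_i\chi(|y_i-\xi_i|/a_i)$, where a factor with $a_i=\infty$ is $1$. With $\eta=\min(\ell,1/\bar n)=\ell M_\ell/P$, define

$$F(x)=\frac1\eta\int_{\mathbb R}\zeta(u)e^{-\kappa u}\phi(e^{uA}x)\,du,\qquad\zeta(u)=\begin{cases}(1-|u|/\ell)_+,&\tau\le1,\\ \min\{1,(\tau-u)_+\},&\tau>1.\end{cases}$$

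We consider $x$ in a fixed open ball $\mathcal B\supset\mathcal D$. Since $\phi(y)\ne0$ forces $|y_{i_0}|\ge1/4$, the integrand vanishes for $u<-C$.

We have $\mathcal N[e^{-\kappa u}\phi(e^{uA}\cdot)]=\partial_u\big(e^{-\kappa u}\phi(e^{uA}\cdot)\big)$. Integration by parts gives

$$\mathcal N[F](x)=-\frac1\eta\int\zeta'(u)e^{-\kappa u}\phi(e^{uA}x)\,du.\tag{12}$$

For $-c\eta\le u\le0$ we have $\phi(e^{uA}\xi)=1$ and $\zeta(u)\ge1/2$. Hence $F(\xi)\ge c$, and $\xi\in\mathcal D$. Multiplying $F$ by a constant gives $\max_{\mathcal D}F\ge1$.

**Second moments.** Split the integral defining $F$ into pieces $F_I$ over the intervals $I=[k\ell,(k+1)\ell]$, and assign to $I$ the index $j=\max(k,0)$. Among the nonzero pieces only indices $0\le j<\tau$ occur, each at most $C$ times. By Lemma A.1 and Cauchy–Schwarz, for every multi-index $\alpha$,

$$|\partial^\alpha F_I(x)|^2\le\frac{Ce^{-2\kappa j}}\eta\int_I\big|\partial_x^\alpha[\phi(e^{uA}x)]\big|^2du.\tag{13}$$

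For every $y$ we have $\mathbb E\phi(y)^2\le C/P$. Therefore

$$\mathbb EF_I(x)^2\le \frac{Ce^{-2\kappa j}\ell}{\eta P}=\frac{Ce^{-2\kappa j}}{M_\ell}.$$

Minkowski's inequality gives $\mathbb EF(x)^2\le C/M_\ell$. In (12), $|\zeta'|\le1/\ell$, and $\zeta'$ is supported on at most two of the intervals, where $e^{-\kappa u}\asymp e^{-\kappa\tau}$. The same computation gives the stated bound on $\mathbb E\,\mathcal N[F](x)^2$.

**Norm.** Let $u\in I$ and $|\alpha|\le p$. Then $|\partial_x^\alpha[\phi(e^{uA}x)]|\le Ch(j)^{-|\alpha|}$. The support of this function within $\mathcal B$ has volume at most $CP^{-1}\prod_i\rho_i(j)^{d_i}$. Integrating (13) gives

$$\|\partial^\alpha F_I\|_{L^2(\mathcal B)}\le CM_\ell^{-1/2}e^{-\kappa j}h(j)^{-|\alpha|}\prod_i\rho_i(j)^{d_i/2}.$$

Since $h(j)\le1$, the inequality $\|v\|_{H^s}\le C\|v\|_{L^2}^{1-s/p}\|v\|_{H^p}^{s/p}$ on $\mathcal B$ yields $\|F_I\|_{\mathcal H}\le CM_\ell^{-1/2}w(j)$. Summing over $I$ completes the proof. ∎

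### A.4 Proof of Theorem 4.7

The upper bound follows from Lemmas 4.4 and 4.5 and from $\varepsilon\ge cT^{-1/2}$.

For the lower bound, fix a learner and a tube of height $\varepsilon_1$. Let $M_0>1$ be a large constant. If $M_\ell\le M_0$, then $T\varepsilon_1\le\sqrt{M_0T}$ and there is nothing to prove. Otherwise take $F$ from Lemma 4.6, with $M_0$ so large that $\mathbb EF(x)^2\le1/16$ for all $x$. Put $f=-c_1\varepsilon_1F$. For a small constant $c_1$ we have $\|f\|_{\mathcal H}\le B$.

Let $\mathbb P_f$ be the law of the whole interaction under $f$. Under $\mathbb P_0$, the law for the zero function, the query points do not depend on $F$. The chain rule for relative entropy and Lemma 4.6 give

$$\mathbb E_F\,\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac{c_1^2\varepsilon_1^2}{2\sigma^2}\,\mathbb E_0\Big[\sum_t\mathbb E_FF(X_t)^2+\sum_j\mathbb E_F\,\mathcal N[F](Z_j)^2\Big]\le Cc_1^2\varepsilon_1^2\,\frac{T+Ne^{-2\kappa\tau}/\ell^2}{M_\ell}.\tag{14}$$

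By (3), this is at most $1/8$ for small $c_1$. By Pinsker's and Jensen's inequalities, the mean total variation distance between $\mathbb P_0$ and $\mathbb P_f$ is at most $1/4$.

Let $\mathcal G_F$ be the event $T^{-1}\sum_tF(X_t)\le1/2$. Markov's inequality, applied to the square of this average, gives $\mathbb E_F\mathbb P_0(\mathcal G_F)\ge3/4$. Hence $\mathbb E_F\mathbb P_f(\mathcal G_F)\ge1/2$. On $\mathcal G_F$ the regret is at least $c_1\varepsilon_1T/2$, because $\max F\ge1$. So $R^*\ge c_1\varepsilon_1T/4$. Taking the supremum over tubes proves the lower bound.

Finally, let $f_0\in\mathcal H$ be a nonzero solution of $\mathcal N[f_0]=0$. The equation forces $f_0(0)=0$, so $f_0$ is not constant. The objectives $\pm c_2T^{-1/2}f_0$ give identically distributed answers to PDE queries. For small $c_2$ they have norm at most $B$, and their interaction laws are within total variation $1/2$. On any sequence of queries their two regrets sum to $c_2\sqrt T(\max f_0-\min f_0)$. Hence $R^*\ge c\sqrt T$. ∎

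### A.5 Proofs of Corollary 5.1 and Remark 5.2

Since $\operatorname{tr}A\ge d\lambda_1$, the hypothesis implies $\nu\lambda_1>\kappa$, and so $\nu>\kappa'$. Let $N\ge T$.

**Tubes with $\tau\le1$.** Put $n=P^{1/d}\le\bar n$. By (4), $w(0)\ge n^s$. Also $M_\ell\le n^{d-1}\min(n,1/\ell)$. Both are equalities when all $n_i=n$ and $r_i=1$. Write $y=\max(N/\ell^2,n^{2s})$. Up to constants, the supremum of the squared heights of these tubes is

$$\sup_{y\ge N}\ y^{\frac{d-1}{2s}-1}\min\big\{y^{\frac1{2s}},\sqrt{y/N}\big\}.$$

This function is a power of $y$ on $[N,N^{s/(s-1)}]$ and decreases afterwards. Its values at the two endpoints are $N^{-(2\nu+1)/(2s)}$ and $N^{-\nu/(s-1)}$. So the supremum is $N^{-2\beta}$.

**Tubes with $\tau>1$: upper bound.** We may assume $M_1>1$, since otherwise the height is at most $T^{-1/2}$. List the $n_i$ with multiplicities $d_i$, and let $n'$ be the second largest entry. Put $n=M_1^{1/(d-1)}$. Then $1<n\le n'$ and $P\ge n^d$.

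One of the two largest entries belongs to a block with $\lambda_i\ge\lambda'$, and that block has $r_i\le1$. Hence $h(u)\le e^{-\lambda'u}/n$, and (4) gives $w(u)\ge n^se^{(\nu\lambda'-\kappa)u}$. Apply this at the last integer below $\tau$. The squared height is then at most $Cn^{d-1}/y$, where

$$y=\max\big\{T,\ Ne^{-2\kappa\tau},\ n^{2s}e^{2(\nu\lambda'-\kappa)\tau}\big\}.$$

Since $e^{-2\kappa\tau}\le\min(1,y/N)$, we get $n^{2s}\le y\min(1,y/N)^{(\nu-\kappa')/\kappa'}$. The resulting bound on $n^{d-1}/y$ is a power of $y$ on $[T,N]$ and decreases afterwards. It equals $n_*^{d-1}/T$ at $y=T$, and it is at most $N^{-2\beta}$ at $y=N$. This proves (5).

**Tubes with $\tau\ge1$: lower bound.** Suppose $n_*\ge1$; otherwise the middle term of (5) is at most $\sqrt T$. Take

$$\tau=1+\frac{\log(N/T)}{2\kappa},\qquad r_i=e^{(\lambda_i-\lambda')\tau},\qquad n_i=\begin{cases}n_*,&\lambda_i\le\lambda',\\1,&\lambda_i>\lambda'.\end{cases}$$

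For $0\le u\le\tau$ we have $h(u)=\rho_1(u)/n_*$, and

$$w(u)\le n_*^se^{(\nu\lambda'-\kappa)\tau}\,e^{-(s\lambda_1-\kappa-\frac12\operatorname{tr}A)(\tau-u)}\le C\sqrt T\,e^{-c(\tau-u)}.$$

The denominator of (3) is thus $O(\sqrt T)$. Moreover $M_1\ge n_*$, and $M_1=n_*^{d-1}$ when $m=1$. Together with the short tubes, this proves the reverse of (5) for $m=1$. For every $m$ it gives

$$R^*+\sqrt T\ge c\big(\sqrt{Tn_*}+TN^{-\beta}\big).$$

Let $N=\lceil T^a\rceil$ with $a\ge1$. By this bound and (5), the regret is $\widetilde O(\sqrt T)$ exactly when $a(\nu-\kappa')\ge\nu$ and $a\beta\ge1/2$, that is, when $a\ge a_*$. Smaller values of $a$ are excluded because $a_*>1$ and $R^*$ is nonincreasing in $N$. ∎

**Proof of Remark 5.2.** Take $r_1=1$ and $\tau>1$. By (12), $\mathcal N[F]$ vanishes outside the ball of radius $Ce^{-\tau}$ about $0$. Each $Z_j$ falls in this ball with probability at most $Ce^{-d\tau}$. So in (14), and hence in the height, $Ne^{-2\kappa\tau}$ may be replaced by $Ne^{-(2\kappa+d)\tau}$.

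Let $1<a<s/(\nu-\kappa)$ and $N=\lceil T^a\rceil$, with $T$ large. Choose $e^{(2\kappa+d)\tau}=N/T$ and $n_1^{2s}=Te^{-2(\nu-\kappa)\tau}$. Then $n_1$ grows as a positive power of $T$, and the modified denominator is $O(\sqrt T)$. The argument of Section A.4 gives regret at least $c\sqrt T\,n_1^{(d-1)/2}$. The case $a\le1$ follows by monotonicity in $N$. ∎

### A.6 Proof of Corollary 5.3

**Lower bound.** This is trivial if $k_*=0$. Otherwise take $n_i=T^{1/(2s)}$ and $r_i=1$ for $i\le k_*$, and $n_i=1$ and $r_i=\infty$ for $i>k_*$. Then $M_1=T^{(d_*-1)/(2s)}$ and $w(u)=\sqrt Te^{-\theta_{k_*}u}$. Letting $\tau\to\infty$ gives $\varepsilon\ge cT^{(d_*-1)/(4s)-1/2}$ for every $N$.

**Upper bound.** By monotonicity it suffices to treat $N=\lceil T^a\rceil$. Consider a tube of height greater than $T^{-1/2}$. By (4) its height is at most $h(0)^\nu$, so $h(0)\ge T^{-1/2}$. Hence $P\le T^{d/2}$, and the denominator of (3) is at most $T^d$. In particular

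$$\tau\ge\kappa^{-1}(a/2-d)\log T.$$

Put $u_{m+1}=\tau-1$ and $u_k=\min(u_{k+1},\lambda_k^{-1}\log r_k)$. Let $k>k_*$, suppose $u_{k+1}\ge0$, and put $j=\lfloor u_{k+1}\rfloor$. Then:

- $\rho_i(j)=1$ for $i>k$;
- $\rho_i(j)\ge T^{-1/2}e^{-\lambda_ij}$ for $i\le k$;
- $h(j)\le r_ke^{-\lambda_kj}$.

Therefore

$$T^d\ge w(j)\ge T^{-d/4}\,r_k^{-s}\,e^{-\theta_kj}.$$

As $\theta_k<0$, this gives $u_k\ge cu_{k+1}-C\log T$, with constants independent of $a$. If $a$ is large enough, downward induction shows that $\tau>1$ and that $r_k>1$ for all $k>k_*$. These blocks then have $n_k=1$ and $\rho_k(0)=1$.

If $d_*=0$, then $M_1=1$, which contradicts the assumed height. Otherwise $\bar n\ge P^{1/d_*}$, and

$$w(0)\ge\sqrt P\,h(0)^{d_*/2-s}\ge\sqrt P\,\bar n^{\,s-d_*/2}\ge P^{s/d_*}.$$

So $M_1\le P^{(d_*-1)/d_*}\le w(0)^{(d_*-1)/s}$. The height is at most

$$\frac{w(0)^{(d_*-1)/(2s)}}{\sqrt T+w(0)}\le T^{\frac{d_*-1}{4s}-\frac12}.$$

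Theorem 4.7 completes the proof. ∎

### A.7 Proof of Corollary 5.4

We use Sternberg's theorem [15]. It states that a smooth vector field is smoothly conjugate to its linear part near a zero whose eigenvalues are nonresonant and have negative real parts.

Apply it to $-V$, whose flow we denote by $\Phi_u$. We obtain a local diffeomorphism $\Psi$ with $\Psi\circ\Phi_u=e^{-uA}\circ\Psi$. The formula $\Psi=e^{uA}\circ\Psi\circ\Phi_u$, with $u$ large, extends $\Psi$ to a diffeomorphism from the basin of $x_0$ onto its image. The basin is an open neighbourhood of $\mathcal D$, and $\Psi(\mathcal D)$ is a domain as in Assumption 4.2.

In the new coordinates, the function

$$\Lambda(x)=\int_0^\infty\big(b(e^{-uA}x)-\kappa\big)\,du$$

is smooth, because the integrand and its derivatives decay exponentially. It satisfies $Ax\cdot\nabla\Lambda=b-\kappa$. Hence

$$\mathcal N[e^\Lambda f]=e^\Lambda\,(Ax\cdot\nabla f-\kappa f).$$

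Composition with $\Psi$ and multiplication by the positive function $e^\Lambda$ change Sobolev norms and pointwise values only by bounded factors. So Lemmas 4.4 and 4.6 hold for $\mathcal N$, with $\pi$ pulled back by $\Psi$. Lemma 4.5 holds for any bounded operator. Section A.4 uses only these lemmas and the fact that solutions of $\mathcal N[f]=0$ vanish at the source. This proves Theorem 4.7 for $\mathcal N$. The proofs of Corollaries 5.1 and 5.3 only evaluate $\varepsilon$, so they apply unchanged. ∎
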